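# Rectangular Enclosure Makes Transductive Standardization Training-Conditionally Valid

Claude

*Autonomous unpublished manuscript*

## Abstract

Transductively standardized conformal prediction (Fan and Sesia, 2025) replaces a full conformal set for $d$ outputs by an enclosing rectangle, so that it can be read as $d$ intervals. We show that this step also has a statistical benefit. With $n$ calibration points and $\log d=o(n)$, every rectangle containing the full conformal set and the mean residual has coverage at least $1-\alpha-o_P(1)$ conditional on the calibration data. This holds uniformly over distributions with atomless marginals, with no further inflation and no assumption on moments, densities or dependence. The condition $\log d=o(n)$ is necessary. By contrast, once $d\gg n^{3/2}$, the full conformal set itself can have conditional coverage near zero with non-vanishing probability. The main tool is a leave-one-out inequality for orderings of the Boolean cube by nested halfspaces.

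## 1. Introduction

### 1.1 Motivation and Preview of Contributions

We study the reliability of joint prediction intervals that are calibrated once and then used many times. Fan and Sesia (2025) construct such intervals by standardizing each residual coordinate with a mean and variance computed from the calibration and test points together. The resulting full conformal set is generally not a rectangle, so their method, TSCP, reports a rectangle that contains it. This enclosure is made for interpretability, and it inherits the marginal coverage of the set inside.

The rectangle's thresholds do not depend on the test input. A user who reuses them therefore experiences the coverage *conditional on the calibration data*, usually called training-conditional coverage. Marginal validity does not ensure that this quantity is usually near its target, and full conformal prediction has no general guarantee for it (Bian and Barber, 2023). We ask: **does the rectangle have a guarantee that the set inside it lacks?**

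It does, and we determine the range of dimensions exactly.

1. Every enclosing rectangle that contains the mean residual has distribution-free training-conditional coverage when $\log d=o(n)$, simultaneously at all levels $\alpha$ (Theorem 6).
2. The rectangles of Fan and Sesia lose this property when $\log d$ is proportional to $n$ (Theorem 7).
3. The exact full conformal set already loses it when $d\gg n^{3/2}$ (Theorem 8).

The difficulty is that calibration and test scores can be nearly tied, at arbitrarily fine scales. Bounds on how far one observation moves a score are then uninformative. Our proof tracks only the *direction* in which scores move.

### 1.2 Related Works

Split conformal prediction has training-conditional coverage (Vovk, 2012), and so do rectangles whose scales are fitted on a separate sample, such as those of Sampson and Chan (2024). Among methods that avoid this split, Fan and Sesia (2025) and Rousseau and Messoudi (2026) prove marginal coverage for enclosures of transductive sets. Lützow et al. (2026) obtain high-confidence guarantees through scenario optimization; their constraint-removal bound requires more calibration points than fitted parameters.

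For full conformal prediction, the available positive results rest on algorithmic stability (Pournaderi and Xiang, 2024; Liang and Barber, 2025; Amann, 2025; Liang, Ren and Chen, 2026) or on a specific regression model (Gibbs and Candès, 2025). They reach coverage by inflating the set or by imposing regularity on the distribution. Theorem 8 shows that our guarantee cannot be inherited from any theorem about the exact set.

We borrow several ideas. Formula (1) below is the variational form of Cantelli's inequality, a one-sided relative of the empirical Christoffel function (Lasserre and Pauwels, 2019). Theorem 8 implements the modular counter of Bian and Barber (2023) using only means and variances. Theorem 7 selects the luckiest of many coordinates, in the spirit of the leave-one-out lower bounds of Kearns and Ron (1999). The cube inequality uses the asummability of threshold functions (Elgot, 1961) and a second-moment calculation of the kind introduced by Rogers and Wagner (1978). It also applies hypercontractivity to pairs of vectors with equal sums, which is related to work of Austrin et al. (2018) on codes.

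### 1.3 Outline

Section 2 defines the transductive set and its enclosures. Section 3 develops the coverage guarantee in four steps. Section 4 gives the two negative results, and Section 5 discusses limitations. Proofs omitted from the main text are in Appendix A.

## 2. Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. Samples are unordered, and $S+z$ and $S-y$ denote adding and removing a point. For a function $f$, let $f(S)=\sum_{y\in S}f(y)$. Let $\mu_j(S)$ and $\sigma_j^2(S)$ be the mean and variance of coordinate $j$ in $S$, both normalized by $|S|$. The standardized score is

$$\Phi_S(x)=\max_{j\in[d]}\frac{x_j-\mu_j(S)}{\sigma_j(S)}.$$

Fan and Sesia normalize the variance differently. This multiplies all scores by one constant and changes no prediction set.

### 2.2 Setup and Data Assumptions

A pre-trained model maps each labeled example to a residual vector in $\mathbb R_+^d$. A prediction set covers an outcome exactly when its residual falls in a corresponding subset of $\mathbb R^d_+$, so we work in residual space.

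**Assumption 1.** The calibration sample $S$ consists of $n\ge2$ independent draws from a distribution $P$ on $\mathbb R^d_+$ whose marginals have no atoms.

The training-conditional coverage of a set $C$ computed from $S$ is the random variable $P(C)$.

### 2.3 The Transductive Set and Its Enclosures

For $\alpha\in(0,1)$, put $m=\lfloor\alpha(n+1)\rfloor$. The full conformal set (Vovk et al., 2005) for the standardized score is

$$\mathcal T_\alpha=\bigl\{z\in\mathbb R^d_+:\ \Phi_{S+z}(y)\ge\Phi_{S+z}(z)\text{ for at least }m\text{ points }y\in S\bigr\}.$$

Replacing $\Phi_{S+z}(y)$ by $\sup_{z'\ge0}\Phi_{S+z'}(y)$ gives the global-worst-case (GWC) rectangle of Fan and Sesia. By construction, their TSCP rectangle lies between $\mathcal T_\alpha$ and the GWC rectangle, up to Lebesgue-null sets.

An *enclosure at level $\alpha$* is a rectangle $[0,W]$, with $W\in[0,\infty]^d$, that contains the mean vector $\mu(S)$ and contains $\mathcal T_\alpha$ up to a Lebesgue-null set.

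The requirement on the mean is mild. If at least $m$ calibration points each exceed the mean in some coordinate, then $\mathcal T_\alpha$ contains a neighborhood of $\mu(S)$, and the TSCP and GWC rectangles are enclosures as they stand. Otherwise they become enclosures after each $W_j$ is replaced by $\max\{W_j,\mu_j(S)\}$.

### 2.4 A Simple but Unsatisfactory Argument

The rectangles $[0,W]$ have VC dimension $d$, so their empirical and true coverage agree up to $O_P(\sqrt{d/n})$. This handles only $d=o(n)$, and empirical coverage can be misleading in higher dimensions.

For example, let $d\gg n$ and let $P$ be uniform on the standard basis vectors, plus tiny noise. The naive plug-in rectangle, which thresholds $\Phi_S$ at its empirical quantile, covers a fraction $1-\alpha$ of $S$. But its sides are at most $\mu_j(S)+\sqrt n\,\sigma_j(S)$, which is tiny in at least $d-n$ coordinates. Its true coverage therefore tends to zero.

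## 3. Coverage of Rectangular Enclosures

### 3.1 High-Level Blueprint

We first show that, when an enclosure excludes a point, few calibration points can be made to look equally extreme by a one-point replacement. We must then prove that few *new* points are that extreme. We reduce this to a deterministic inequality on a Boolean cube whose coordinates record which points belong to the sample.

In this section, limits are taken along an arbitrary sequence of triples $(n,d,P)$ satisfying Assumption 1 and $\log(2d)/n\to0$.

### 3.2 Step 1: What the Rectangle Adds

Define the *depth* of $x$ by

$$D_j(S,x)=\min_{\lambda\ge0}\sum_{y\in S}\bigl(1+\lambda(y_j-x_j)\bigr)^2,\qquad D(S,x)=\min_{j\in[d]}D_j(S,x).\tag{1}$$

Minimizing the quadratic gives $D_j(S,x)=|S|/(1+u_+^2)$, where $u=(x_j-\mu_j(S))/\sigma_j(S)$. From this and (1),

$$D(S,x)=\frac{|S|}{1+\Phi_S(x)_+^2},\qquad D_j(S+x,x)=D_j(S,x)+1,\qquad D_j(S+z,x)\ge D_j(S,x).\tag{2}$$

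We say that $y\in S$ is *flagged in coordinate $l$ at level $t$* if $D_l(S-y+z,y)\le t$ for some $z\in\mathbb R^d_+$. Given a reference point $w$, set $t=D(S,w)$ and

$$G_j=\{x:D_j(S,x)\le t\},$$

$$I_j=\{y\in S:\ y\in G_j,\text{ or }y\text{ is flagged at level }t\text{ in some coordinate }l\ne j\}.$$

Let $j^*$ be the first index minimizing $|I_j|$.

**Lemma 1.** *If $w\in\mathbb R^d_+$ lies outside an enclosure at level $\alpha$, then $t<n$ and $|I_{j^*}|\le\alpha n$.*

This is the only place where the rectangular shape is used. To exclude a value in coordinate $j$, a rectangle must exclude it for every choice of the other coordinates, including the choice that flags the most calibration points.

It remains to control

$$\Delta(S,w)=\Bigl(V(S,w)-\frac{|I_{j^*}|}{n}\Bigr)\mathbf 1\{t<n\},\qquad V(S,w)=P\{x:D(S,x)\le D(S,w)\}.$$

### 3.3 Step 2: Predicting the Direction of a Change

Let $\mathcal F$ be the class of functions $y\mapsto(1+\lambda(y_j-x_j))^2$ appearing in (1). A *min-functional* is a map

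$$u(S)=\min_{(c,f)\in\mathcal U}\{c+f(S)\},\qquad \mathcal U\subseteq\mathbb R\times\mathcal F,$$

together with a measurable choice of minimizer. We call the minimizing function $f_S$ the *witness*. Examples are $D_j(\cdot,x)$, $D_j(\cdot+z,x)$, and finite minima of these. The functional may depend on randomness independent of the samples at which it is evaluated.

**Lemma 2.** *Let $S$ be an i.i.d. sample of size $n$ or $n-1$. Obtain $S'$ by redrawing $r$ of its points, at fixed positions, with $r$ fixed. For min-functionals $u$ and $v$, the following hold with probability $1-o(1)$.*

*(a) $\operatorname{sign}\{u(S')-u(S)\}=\operatorname{sign}\{f_S(S')-f_S(S)\}$, where $f_S$ is the witness of $u$ and $\operatorname{sign}0=0$.*

*(b) For every $t$, if $v(S)\le t\le v(S')$ and $u(S')\le t$, then $u(S)\le t$.*

Part (b) says that two depths rarely cross while moving in opposite directions. They may still cross often while moving in the same direction, which is what defeats the exact set in Theorem 8.

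### 3.4 Step 3: An Inequality on the Boolean Cube

Identify subsets $A\subseteq[N]$ with points of $\Omega=\{0,1\}^N$, and write $A^{-k}=A\setminus\{k\}$ and $A^{+k}=A\cup\{k\}$. A total order $\prec$ on $\Omega$ is a *sweep* if $A^{-k}\prec A^{+k}$ for all $A$ and $k$, and every initial segment is the intersection of $\Omega$ with a halfspace. The direction of the halfspace may vary. Let

$$e_k(A)=\{B\in\Omega:A^{-k}\preceq B\preceq A^{+k}\}.$$

**Proposition 3.** *There is an absolute constant $C$ such that, for every sweep and all sets $\Gamma_1,\dots,\Gamma_N\subseteq\Omega$, the function*

$$Z(A)=\#\{k\notin A:\ A\in\Gamma_k\}-\#\{k\in A:\ e_k(A)\cap\Gamma_k\ne\emptyset\}$$

*satisfies $\mathbb E\,Z(A)_+\le CN^{4/5}$ for $A$ uniform on $\Omega$.*

In our application, the first term counts extreme test points and the second counts flagged calibration points. Pairing the two ends of each edge shows at once that $\mathbb EZ\le0$, which is the analogue of marginal coverage. Proposition 3 controls the positive part, even though the sets $\Gamma_k$ are arbitrary.

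### 3.5 Step 4: Embedding the Sample in a Sweep

Fix integers $N$ and $q$. Draw independently from $P$ a point $w$, a base sample of size $n-N$, and, for each slot $k\in[N]$, candidates $y^k,z^{k,1},\dots,z^{k,q}$. A *configuration* consists of the base sample and one candidate from each slot. It is an *$A$-configuration* if it uses $y^k$ exactly for $k\in A$.

Let $S_A$ be an $A$-configuration minimizing $D(\cdot,w)$, with ties broken uniformly at random, and let $v(A)=D(S_A,w)$. This choice imitates deleting the points $y^k$, $k\notin A$, while keeping the sample size equal to $n$. Order $\Omega$ by $v$, breaking ties by $\sum_{k\in A}2^k$.

For comparison, let $S^1_A$ be the $A$-configuration that uses $z^{k,1}$ for all $k\notin A$. It is an ordinary i.i.d. sample.

**Lemma 4.** *Partition $[d]$ into a bounded number of classes, independently of the data.*

*(a) For every $A$, the laws of $(w,y^1,\dots,y^N,S_A)$ and $(w,y^1,\dots,y^N,S_A^1)$ are at total variation distance $o(1)$.*

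*(b) With probability at least $1-N2^N/q-o(1)$, the order is a sweep and has the following property. Whenever $k\in A$, $k\notin B$, $B\in e_k(A)$ and $D_j(S_B,y^k)\le v(B)$, the point $y^k$ is flagged in $S_A$ at level $v(A)$ in some coordinate of the class of $j$.*

The classes are needed because $I_{j^*}$ does not count flags in coordinate $j^*$. A random partition separates this coordinate from the others and leads to the following result.

**Proposition 5.** *If $w\sim P$ is independent of $S$, then $\mathbb E\,\Delta(S,w)_+\to0$.*

### 3.6 The Coverage Guarantee

**Theorem 6.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Suppose Assumption 1 holds and $n\ge C_\varepsilon\log(2d)$. Then, with probability at least $1-\varepsilon$,*

$$P([0,W])\ge1-\alpha-\varepsilon$$

*simultaneously for all $\alpha\in(0,1)$ and all enclosures $[0,W]$ at level $\alpha$.*

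**Proof.** Suppose that, for a given $S$, some enclosure at some level $\alpha$ misses mass greater than $\alpha+\varepsilon$. The quantity $V(S,w)$ is the distribution function of $D(S,w)$ evaluated at $D(S,w)$. Hence

$$P\{w:V(S,w)\le\alpha+\varepsilon/2\}\le\alpha+\varepsilon/2.$$

So the points $w$ that lie outside the enclosure and have $V(S,w)>\alpha+\varepsilon/2$ carry mass greater than $\varepsilon/2$. By Lemma 1, each of them has $\Delta(S,w)>\varepsilon/2$. Thus $\mathbb E[\Delta_+\mid S]\ge\varepsilon^2/4$.

By Proposition 5 and Markov's inequality, this event has vanishing probability along every sequence with $\log(2d)/n\to0$. If no $C_\varepsilon$ existed, there would be such a sequence along which the probability exceeded $\varepsilon$. ∎

## 4. Limits of the Guarantee

### 4.1 Exponentially Many Outputs

**Theorem 7.** *For every $\alpha\in(0,1)$ and $c>0$ there is $\varepsilon>0$ with the following property. For all large $n$ and all $d\ge e^{cn}$, there is a compactly supported $P$ with a Lebesgue density such that, with probability at least $\varepsilon$, the GWC and TSCP rectangles are enclosures with coverage at most $1-\alpha-\varepsilon$.*

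Together, Theorems 6 and 7 show that these rectangles, extended to the mean when necessary, have coverage at least $1-\alpha-o_P(1)$ uniformly over $P$ **if and only if $\log d=o(n)$**.

### 4.2 Failure Without the Enclosure

**Theorem 8.** *Let $\alpha\in(0,1)$, let $M>1/\alpha$ be an odd integer, and suppose $d/n^{3/2}\to\infty$. There are compactly supported distributions $P_n$ with Lebesgue densities, and numbers $\varepsilon_n\to0$, such that*

$$\mathbb P\bigl[P_n(\mathcal T_\alpha)\le\varepsilon_n\bigr]\ge\frac1M-o(1).$$

Marginal coverage limits this probability to $\alpha+o(1)$, so the example is close to the worst possible when $\alpha$ is small. Take $\alpha=0.1$, $d=n^2$ and $n$ large. The exact set then covers almost nothing for about one calibration sample in eleven. Yet, with probability tending to one, all of its enclosures have coverage at least $0.9-o(1)$.

## 5. Discussion and Future Work

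Reporting a rectangle protects against a failure that the exact transductive set can suffer, and the calibration size needed for this protection grows only logarithmically with the number of outputs.

Theorem 6 is sharp in the dimension, but we do not determine the dependence on $\varepsilon$. The constant $C_\varepsilon$ produced by our proof is far too large for numerical use. We also leave open rectangles that fall short of the mean residual, because (1) represents only positive scores, and we do not know whether the exponent $3/2$ in Theorem 8 is optimal.

Proposition 3 makes no reference to standardization. It may therefore be useful for other scores defined by minimizing an empirical sum over a class of low complexity.

## Appendix A. Mathematical Proofs

### A.1 Auxiliary Lemmas

Let $\kappa(S)$ be the largest absolute difference between the empirical and true probabilities of a set $\{y:y_j\in J\}$, over all $j\in[d]$ and all intervals $J$.

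The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function based on $n$ draws has uniform error above $x$ with probability at most $2e^{-2nx^2}$. With a union bound, it gives $\mathbb E\kappa(S)=O(\sqrt{\log(2d)/n})$. This is the only way in which $d$ enters Theorem 6.

**Lemma S1.** *Fix a sample $S$, a function $f\in\mathcal F$, and $\Psi:\mathbb R^r\to[0,1]$ monotone in each argument. The mean of $\Psi(f(x^1),\dots,f(x^r))$ changes by at most $r\kappa(S)+r^2/|S|$ when the $x^i$ are drawn from $S$ without replacement instead of independently from $P$.*

**Proof.** Passing to sampling with replacement costs at most $r^2/|S|$. Now change the law of one argument at a time. A $[0,1]$-valued monotone function of $f$ is an average of indicators of its superlevel sets. Each of these is an interval in one coordinate, or the complement of one. So each change costs at most $\kappa(S)$. ∎

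For the next two lemmas, fix a sweep and take $N$ large. "Interval" now means an interval of the sweep. A subcube is obtained by fixing some coordinates, and the others are *free*.

For a subcube $Q$ and $F\subseteq\Omega$, write $|F|_Q=|F\cap Q|/|Q|$. The *$k$-edges* of $Q$ are the pairs $\{A^{-k},A^{+k}\}\subseteq Q$. An edge *crosses* an initial segment $H$ if exactly one endpoint lies in $H$.

Put $\eta=N^{-3}$ and suppose $\dim Q\ge\sqrt N$. Let $\operatorname{mid}(Q)$ be the smallest interval containing all points of $Q$ except the first and last $\lceil\eta|Q|\rceil$. Then $|\operatorname{mid}(Q)|_Q\ge1-4\eta$.

Single points have $Q$-mass at most $2^{-\sqrt N}$. So, for fixed $c$ and $\theta\in[N^{-c},1/2]$, we can split $\Omega$ into at most $2/\theta$ intervals of $Q$-mass at most $\theta$.

**Lemma S2.** *Every subcube $Q$ with $\dim Q\ge\sqrt N$ has a free coordinate $k(Q)$ with the following property. Every initial segment containing some but not all of $\operatorname{mid}(Q)$ is crossed by a fraction at least $\eta^2/N$ of the $k(Q)$-edges of $Q$.*

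**Proof.** Otherwise each free coordinate $k$ has such a segment $H_k$ that is crossed by a smaller fraction of the $k$-edges. Note that $\eta\le|H_k|_Q\le1-\eta$. Number the free coordinates $1,\dots,r$ so that $H_1\subseteq\dots\subseteq H_r$.

Draw $A_0$ uniformly from $Q$, and obtain $A_k$ from $A_{k-1}$ by redrawing coordinate $k$. Then $A_r$ is independent of $A_0$, so

$$\mathbb P[A_0\in H_1,\ A_r\notin H_r]\ge\eta^2.$$

On this event, let $k\ge1$ be the first index with $A_k\notin H_k$. Then $A_{k-1}\in H_k$, so the $k$-edge at the uniform point $A_{k-1}$ crosses $H_k$. The probability that this happens for some $k$ is less than $r\eta^2/N\le\eta^2$, a contradiction. ∎

We use one standard consequence of hypercontractivity (O'Donnell, 2014, Section 9.5). Let $B$ be uniform on a Boolean cube, and obtain $B'$ by redrawing each coordinate independently with probability $1/2$. Then, for every set $F$,

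$$\mathbb P[B\in F,\ B'\in F]\le\mathbb P[B\in F]^{4/3}.\tag{S1}$$

**Lemma S3.** *For every $a\ge1$ there is $b=b(a)\ge1$ such that the following holds for large $N$. Let a subcube $Q$ be partitioned into subcubes of dimension at least $\sqrt N$, and let $Q_A$ be the part containing $A$. Let $\mathcal S$ be the set of $A\in Q$ satisfying*

$$A\in\operatorname{mid}(Q_A),\qquad|\operatorname{mid}(Q_A)|_Q\ge N^{-a},\qquad|e_{k(Q_A)}(A)|_Q\le N^{-b}.$$

*Then $|\mathcal S|_Q\le1/N$.*

**Proof.** Suppose $|\mathcal S|_Q>1/N$. Call a quantity *substantial* if it is at least $N^{-c}$, with $c$ depending only on $a$.

*Finding short edges underneath long ones.* Split $\Omega$ into at most $4N^a$ intervals of $Q$-mass at most $N^{-a}/2$. For $A\in\mathcal S$, the interval $\operatorname{mid}(Q_A)$ extends past an end of the interval containing $A$. By pigeonhole, there are a coordinate $k$, one of these intervals $I$, and a subset of $\mathcal S\cap I$ of substantial mass on which $k(Q_A)=k$ and $\operatorname{mid}(Q_A)$ extends past the same end of $I$.

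Split this subset at its median. Let $\mathcal S_1$ be the half nearer to that end, and $\mathcal S_0$ the other half. For $B\in\mathcal S_1$ and $A\in\mathcal S_0$, the initial segment ending at $B$ contains some but not all of $\operatorname{mid}(Q_A)$. Applying Lemma S2 in each part that meets $\mathcal S_0$, this segment is crossed by a fraction at least

$$4\rho:=|\mathcal S_0|_Q\,\eta^2/N$$

of the $k$-edges of $Q$.

Next split $\Omega$ into at most $2/\rho$ intervals of $Q$-mass at most $\rho$. Choose one, $J$, such that $|\mathcal S_1\cap J|_Q$ is substantial. At most a fraction $2\rho$ of the $k$-edges have an endpoint in $J$. Hence a fraction at least $2\rho$ begin before $J$ and end after it. Call this family of edges $\mathcal X$.

Let $\mathcal B$ be the family of $k$-edges with an endpoint in $\mathcal S_1\cap J$. Both families contain a substantial fraction of the $k$-edges.

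*Exchanging coordinates.* Identify each $k$-edge with its lower endpoint in $Q^-=\{A\in Q:k\notin A\}$. Draw $X$ and $B$ independently and uniformly from $Q^-$. Exchange each of their coordinates independently with probability $1/2$ to obtain $X'$ and $B'$.

Given the vector sum $X+B=X'+B'$, the pairs $(X,B)$ and $(X',B')$ are i.i.d. By Jensen's inequality, the event

$$\mathcal E=\{X,X'\in\mathcal X,\ B,B'\in\mathcal B\}$$

has probability at least $(\mathbb P[X\in\mathcal X]\,\mathbb P[B\in\mathcal B])^2$, which is substantial.

On $\mathcal E$, the intervals $e_k(B)$ and $e_k(B')$ intersect. Indeed, suppose $B^{+k}\prec B'$. Both edges have an endpoint in $J$, so

$$X\prec B^{+k}\prec B'\prec X'^{+k},\qquad\text{while}\qquad X+B^{+k}=B'+X'^{+k}.$$

No halfspace contains the first two points and excludes the last two. This contradicts the definition of a sweep. The case $B'^{+k}\prec B$ is symmetric.

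Thus, on $\mathcal E$, the points $B$ and $B'$ lie in a common interval of $Q^-$-mass at most $4N^{-b}$. There is a fixed family of $O(N^b)$ overlapping intervals, each of $Q^-$-mass $O(N^{-b})$, such that one of them contains any such pair. By (S1), $\mathbb P[\mathcal E]=O(N^{-b/3})$. This is a contradiction once $b$ is large enough in terms of $a$. ∎

### A.2 Proofs of Main Results

**Proof of Lemma 1.** Choose $j$ with $w_j>W_j\ge\mu_j(S)$. Then $t\le D_j(S,w)<n$. We construct a candidate test point $z$. Take $z_j\in(W_j,w_j)$, so that $t<D_j(S,z)<n$.

Let $l\ne j$. If no point is flagged in coordinate $l$, put $z_l=\mu_l(S)$. Otherwise, let $y$ be the flagged point with the smallest $l$-th coordinate, and let $z_l$ be a value that flags it. By (2), this means $D_l(S+z,y)\le t+1<n+1$, so $y_l>\mu_l(S+z)$.

We may assume $z_l\le\mu_l(S)$, because lowering $z_l$ to $\mu_l(S)$ decreases both $\mu_l(S+z)$ and $\sigma_l(S+z)$. Since $D_l(S+z,y)$ is nonincreasing in $y_l$, the same $z_l$ flags every point that is flagged in coordinate $l$.

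Coordinate $j$ is the only one in which $z$ exceeds the mean. It therefore attains $\Phi_{S+z}(z)$, and

$$D(S+z,z)=1+D_j(S,z)>t+1.$$

A point $y\in I_j$ either satisfies $D(S+z,y)\le t+1$, or lies in $G_j$ and so has $y_j>z_j$. In both cases $\Phi_{S+z}(y)>\Phi_{S+z}(z)$.

These strict inequalities persist in a neighborhood of $z$ in $\mathbb R^d_+$ that is disjoint from $[0,W]$. If $|I_j|\ge m$, this neighborhood would lie in $\mathcal T_\alpha$, which is impossible for an enclosure. Hence $|I_{j^*}|\le|I_j|\le m-1\le\alpha n$. ∎

**Proof of Lemma 2.** (a) Put $a=f_S(S')-f_S(S)$ and $b=f_{S'}(S')-f_{S'}(S)$. By optimality of the two witnesses,

$$b\le u(S')-u(S)\le a.$$

Exchanging $S$ and $S'$ shows that $b$ has the law of $-a$. Since $b\le a$, it follows that

$$\mathbb P[a>0\ge b]=\mathbb P[a\ge0>b]=\mathbb P[a>0]-\mathbb P[a<0].$$

Given the unordered sample $S$, the $r$ removed points are drawn from it without replacement. If they were fresh draws from $P$, then $a$ would be symmetric about zero. By Lemma S1, the last difference is therefore $O(r\,\mathbb E\kappa(S)+r^2/n)=o(1)$. Outside the two events above, $a$ and $b$ have the same sign, and so does $u(S')-u(S)$.

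(b) Apply this argument to $\min\{u,v\}$, using the witness of $u$ in case of a tie. Suppose the implication fails for some $t$. Then $u(S')\le v(S')$ and $v(S)<u(S)$, so the witness comes from $u$ at $S'$ and from $v$ at $S$. Consequently

$$a\ge v(S')-v(S)\ge0,\qquad b\le u(S')-u(S)<0,$$

which has probability $o(1)$. ∎

**Proof of Proposition 3.** We may take $N$ large. Reveal $A$ one coordinate at a time: set $Q_1=\Omega$, let $k_i=k(Q_i)$ as in Lemma S2, and obtain $Q_{i+1}$ by fixing coordinate $k_i$ to its value in $A$. Given $Q_i$, the sign $\xi_i=1-2\cdot\mathbf 1\{k_i\in A\}$ is uniform.

Let $\nu=\lceil\sqrt N\rceil$ and stop after $N-\nu$ steps. If $Z_i$ denotes the contribution of coordinate $k_i$ to $Z$, then $Z\le\nu+\sum_iZ_i$.

Group the steps into consecutive windows of length $\nu$, the last possibly shorter. Let $Q_i^\circ$ be the subcube at the start of the window containing $i$. With $b(\cdot)$ from Lemma S3, set

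$$b_1=b(1),\qquad a=b_1+4,\qquad b_2=b(a).$$

Call step $i$ *wide* if $|\operatorname{mid}(Q_i)|_{Q_i^\circ}\ge N^{-a}$, and *narrow* otherwise. This is determined by $Q_i$.

Apply Lemma S3 to the trivial partition of $Q_i$, and to the partition of $Q_i^\circ$ into the possible values of $Q_i$. Except with probability $O(1/N)$,

$$|e_{k_i}(A)|_{Q_i}>N^{-b_1},\qquad\text{and}\qquad|e_{k_i}(A)|_{Q_i^\circ}>N^{-b_2}\ \text{ if step }i\text{ is wide}.\tag{S2}$$

Steps violating (S2) add $O(1)$ in total, in expectation, to the bounds below.

*Wide steps.* Condition on the starting subcube $Q^\circ$ of a window. Split $\Omega$ into at most $2N^{b_2}$ intervals of $Q^\circ$-mass at most $N^{-b_2}$. Let $h_k(A)$ indicate that the interval containing $A$ includes a point $B\in\Gamma_k$ with $B\preceq A$.

For a wide step satisfying (S2), we have $Z_i\le\xi_ih_{k_i}(A)$. This is immediate if $k_i\notin A$. If $k_i\in A$, then $e_{k_i}(A)$ ends at $A$ and is too large to fit in the interval containing $A$. It therefore includes every earlier point of that interval.

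The vector $h(A)$ is coordinatewise nondecreasing along each interval, so it takes at most $2N^{b_2}(N+1)$ values. For each fixed value $h$, the sum of $\xi_ih_{k_i}$ over the wide steps of the window is a martingale with at most $\nu$ increments bounded by one. By Azuma's inequality and a union bound, the largest absolute value of these sums has mean $O(\sqrt{\nu\log N})$. Summing over windows, wide steps contribute $O(N^{3/4}\sqrt{\log N})$ to $\mathbb EZ_+$.

*Narrow steps.* Given $Q_i$, split $\Omega$ into at most $2N^{b_1}$ intervals of $Q_i$-mass at most $N^{-b_1}$. Let $\Lambda_i$ consist of the last point of $\Gamma_{k_i}$ in each interval that meets $\Gamma_{k_i}$. Put

$$U_i=\mathbf 1\{e_{k_i}(A)\cap\Lambda_i\ne\emptyset\},\qquad Y_i=\xi_iU_i\,\mathbf 1\{i\text{ is narrow}\}.$$

For a narrow step satisfying (S2), we have $Z_i\le Y_i$. If $k_i\in A$, this follows from $\Lambda_i\subseteq\Gamma_{k_i}$. If $k_i\notin A$ and $A\in\Gamma_{k_i}$, then $e_{k_i}(A)$ includes $A$ and every later point of the interval containing $A$, so $U_i=1$.

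We bound the second moment of $\sum_iY_i$. For $i<i'$, flipping coordinate $k_{i'}$ is a measure-preserving involution. It reverses the sign of $Y_{i'}$ and preserves $Q_i$ and $\xi_i$. Thus $\mathbb EY_iY_{i'}$ is at most the probability that $i$ is narrow and this flip changes $U_i$.

As $i'$ varies, the $k_{i'}$ are distinct free coordinates of $Q_i$. If flipping such a coordinate $l$ changes $U_i$, then a point of $\Lambda_i$ lies between the old and new positions of an endpoint of $e_{k_i}(A)$. In other words, $\Lambda_i$ meets $e_l(A^{-k_i})$ or $e_l(A^{+k_i})$. Since flipping $k_i$ preserves the uniform law on $Q_i$, we obtain

$$\mathbb E\Bigl(\sum_iY_i\Bigr)^2\le N+4\sum_{l=1}^N\mathbb E|T_l|,\tag{S3}$$

where $T_l$ is the set of narrow steps $i$ at which $l$ is free and $e_l(A)$ meets $\Lambda_i$.

We claim that $T_l$ usually lies within a single window. Fix $i'$, and suppose $T_l$ contains both $i'$ and a step from an earlier window. There are two possibilities.

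- One of $A^{-l}$ and $A^{+l}$ lies outside $\operatorname{mid}(Q_{i'})$. Together with $l$ being free, this has probability at most $8\eta$.
- The interval $\operatorname{mid}(Q_{i'})$ contains $e_l(A)$. As step $i'$ is narrow, an interval of $Q^\circ_{i'}$-mass less than $N^{-a}$ then contains both $A$ and a point of some $\Lambda_i$ from an earlier window. There are at most $2N^{b_1+1}$ such points, all determined by $Q^\circ_{i'}$. So this has probability at most $4N^{b_1+1-a}=4N^{-3}$.

Summing over $i'$, the set $T_l$ meets two windows with probability at most $12N^{-2}$. Hence $\mathbb E|T_l|\le\nu+12/N$, and (S3) gives $\mathbb E|\sum_iY_i|=O(N^{3/4})$.

Altogether, $\mathbb EZ_+=O(N^{3/4}\sqrt{\log N})=O(N^{4/5})$. ∎

**Proof of Lemma 4.** The numbers of configurations and classes are bounded. For a class $J$, write $D_J=\min_{j\in J}D_j$. With probability $1-o(1)$, all of the following hold, for every slot $k$ and class $J$.

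1. Lemma 2(a) holds for $D(\cdot,w)$ and all ordered pairs of configurations.
2. Lemma 2(b) holds for the functionals $D_J(\cdot,y^k)$ and $D(\cdot,w)$, in that order, and all ordered pairs of configurations not using $y^k$.
3. Lemma 2(b) holds for the functionals $\min_{b\in[q]}D_J(\cdot+z^{k,b},y^k)$ and $D(\cdot+y^k,w)$, in that order, and all ordered pairs of configurations with slot $k$ deleted.

In each case the functionals are independent of the samples being compared.

(a) Let $r=N-|A|$. By symmetry of the candidates $z^{k,b}$, the first law has density

$$q^r\,\mathbb P[S_A=S_A^1\mid w,y^1,\dots,y^N,S^1_A]$$

with respect to the second. Let $f$ be the witness of $D(\cdot,w)$ at $S_A^1$.

Under property 1, the probability of selecting $S^1_A$, given all the candidates, is $\prod_{k\notin A}\pi_k$. Here $\pi_k=0$ unless $z^{k,1}$ minimizes $f$ among $z^{k,1},\dots,z^{k,q}$, in which case $\pi_k$ is the reciprocal of the number of minimizers.

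Averaging this product over the candidates with $b\ge2$ gives $\prod_{k\notin A}\psi(f(z^{k,1}))$. The function $\psi$ is nonincreasing, and $\int\psi(f)\,dP=1/q$ by symmetry.

Under the conditioning above, the points $z^{k,1}$, $k\notin A$, are drawn without replacement from $S^1_A$ with at most $N$ points removed. By Lemma S1, the conditional mean of the product is $q^{-r}+O(N\kappa(S^1_A)+N^2/n)$. So the density tends to one in $L^1$.

(b) If $v(A^{+k})<v(A^{-k})$, then $y^k$ is strictly the best of the $q+1$ candidates in slot $k$, when each is evaluated with an optimal choice in the other slots outside $A$. By exchangeability, this has probability at most $1/(q+1)$. So $v$ is monotone with probability at least $1-N2^N/q$.

Fix $A$, and let $f$ be the witness at $S_A$. The minimum of $f(S')$ over $B$-configurations $S'$ is an affine function $\ell(B)$, since each slot is optimized separately. By property 1,

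$$\operatorname{sign}\{v(B)-v(A)\}=\operatorname{sign}\{\ell(B)-v(A)\}.$$

For small $\epsilon>0$, the initial segment ending at $A$ is therefore

$$\Bigl\{B:\ \ell(B)-v(A)+\epsilon\sum_k2^k(B_k-A_k)\le0\Bigr\}.$$

Hence the order is a sweep.

Now take $A,B,k,j$ as in the statement, and let $J$ be the class of $j$. We have $v(A^{-k})\le v(B)\le v(A)$. Property 2, applied to $(S_{A^{-k}},S_B)$ with $t=v(B)$, gives

$$D_J(S_{A^{-k}},y^k)\le v(B)\le v(A).$$

Let $T$ and $T'$ be $S_A$ and $S_{A^{-k}}$ with slot $k$ deleted. The last display shows that $\min_bD_J(T'+z^{k,b},y^k)\le v(A)$. Since $T'+y^k$ is an $A$-configuration,

$$D(T+y^k,w)=v(A)\le D(T'+y^k,w).$$

Property 3, applied to $(T,T')$ with $t=v(A)$, gives $\min_bD_J(T+z^{k,b},y^k)\le v(A)$. Thus $y^k$ is flagged in $S_A$ in a coordinate of $J$. ∎

**Proof of Proposition 5.** Fix $L$, $N$ and $q$. Give each coordinate a uniform *color* in $[L]$ and a uniform *tag* in $[q]$, all independent of one another and of the data. The classes are the sets of coordinates with a given color and tag.

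For a pair $(S,w)$ with $t<n$, each $G_j$ has the form $\{x:x_j\ge c\}$. Let $p=\lceil L\,P(G_{j^*})\rceil/L$. The *type* of the pair consists of $p$ and the color of $j^*$, so there are at most $L(L+1)$ types. Define:

- $R$, the union of $G_{j^*}$ and all $G_j$ whose color differs from that of $j^*$;
- $G^+$, the union of all sets $\{x:x_{j^*}\ge c\}$ of $P$-mass at most $p$;
- $I=I_{j^*}\cup(S\cap G^+)$.

If $t=n$, set $R=I=\emptyset$.

When $t<n$, any given point of $\bigcup_jG_j$ is missing from $R$ with probability at most $1/L$ over the colors. Also, $G^+\setminus G_{j^*}$ is an interval in one coordinate of $P$-mass at most $1/L$, so $|I|/n\le|I_{j^*}|/n+1/L+\kappa(S)$. Therefore

$$\mathbb E\Delta_+\le\mathbb E\bigl(P(R)-|I|/n\bigr)_++2/L+o(1).\tag{S4}$$

Now use the construction of Section 3.5, with $A$ uniform and independent of everything else. Write $R(A)$, $I(A)$, and so on, for quantities evaluated at $(S_A,w)$, and put

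$$\widehat Z(A)=\#\{k\notin A:y^k\in R(A)\}-\#\{k\in A:y^k\in I(A)\}.$$

Suppose first that $S_A$ is replaced by $S^1_A$. Given $A$, $w$, the coloring and this unordered sample, the two counts are binomial and hypergeometric. Since $|A|$ has mean $N/2$ and variance $N/4$, the statistic $2\widehat Z/N$ estimates $P(R)-|I|/n$ with mean absolute error $O(N^{-1/2})$. By Lemma 4(a), it follows that

$$\mathbb E\bigl(P(R)-|I|/n\bigr)_+\le\frac2N\,\mathbb E\widehat Z(A)_++O(N^{-1/2})+o(1).\tag{S5}$$

Work on the event that the conclusion of Lemma 4(b) holds and that distinct coordinates among $\{j^*(B):B\in\Omega\}$ have distinct tags. Its complement has probability $O(4^N/q)+o(1)$. For a type $\tau$, let $Z^\tau$ be the function in Proposition 3 associated with

$$\Gamma_k=\{B:\ k\notin B,\ (S_B,w)\text{ has type }\tau,\ y^k\in R(B)\}.$$

We claim that $\widehat Z(A)\le Z^\tau(A)$ whenever $(S_A,w)$ has type $\tau$. The first counts in the two expressions agree. So it suffices to show that $k\in A$ and $B\in e_k(A)\cap\Gamma_k$ imply $y^k\in I(A)$.

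Choose $j$ with $y^k\in G_j(B)$ such that either $j=j^*(B)$, or $j$ and $j^*(B)$ have different colors. Recall that $j^*(A)$ and $j^*(B)$ have the same color.

- If $j=j^*(A)$, then necessarily $j=j^*(B)$. Thus $P(G_j(B))\le p$, and so $y^k\in G^+(A)$.
- If $j\ne j^*(A)$, then $j$ and $j^*(A)$ differ in color or in tag. By Lemma 4(b), $y^k$ is flagged in $S_A$ at level $v(A)$ in a coordinate other than $j^*(A)$.

This proves the claim. Hence $\widehat Z_+\le\sum_\tau Z^\tau_+$ on our event. Combining Proposition 3 with (S4) and (S5) gives

$$\limsup\mathbb E\Delta_+\le\frac2L+O\bigl(L^2N^{-1/5}\bigr)+O\bigl(4^N/q\bigr).$$

Let $q\to\infty$, then $N\to\infty$, and then $L\to\infty$. ∎

In the last two proofs we construct finitely supported distributions in at most $d$ dimensions. Repeating a coordinate brings the dimension to $d$, and adding a constant makes all entries positive. Neither operation changes any score. For fixed $n$, each argument uses finitely many strict inequalities between continuous functions. It therefore survives the addition of sufficiently small independent uniform noise to every coordinate, which provides the required density.

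**Proof of Theorem 7.** By (2), if $z$ belongs to the GWC rectangle, then

$$\#\{y\in S:\ D(S,y)\le D(S,z)+1\}\ge m.\tag{S6}$$

Choose $p\in(\alpha,1)$ so close to $\alpha$ that the Bernoulli relative entropy $h=\mathrm{KL}(\alpha\,\|\,p)$ is less than both $c$ and $\log(1/p)$. For $K\sim\mathrm{Bin}(n,p)$, put $\beta=\mathbb P[K\le m]=e^{-n(h+o(1))}$. Take $d_0=\lceil1/\beta\rceil$ independent Bernoulli$(p)$ coordinates. Then $d_0\le d$ for large $n$.

Let $K_j$ count the ones in coordinate $j$ of $S$. Consider the event that one coordinate $j_0$ has $1\le K_{j_0}\le m-1$, while all others have $m+1\le K_j\le n-1$. Its probability is at least

$$d_0\,\mathbb P[1\le K\le m-1]\,(1-\beta)^{d_0-1}-d_0p^n.$$

This is bounded away from zero. Indeed, $d_0p^n\to0$, $(1-\beta)^{d_0-1}\to e^{-1}$, and $\mathbb P[K=0]=o(\beta)$. Moreover, $\mathbb P[K\le m-1]/\beta$ is bounded away from zero because

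$$\frac{\mathbb P[K=m-1]}{\mathbb P[K=m]}\to\frac{\alpha(1-p)}{(1-\alpha)p}>0.$$

On this event, $D_j(S,x)$ equals $K_j$ if $x_j=1$, and equals $n$ if $x_j=0$. A test point with $z_{j_0}=1$ has $D(S,z)+1\le m$. All but $K_{j_0}<m$ calibration points have depth at least $m+1$, so (S6) fails.

The GWC rectangle, and hence the TSCP rectangle, thus misses mass at least $p>\alpha$. Both are enclosures, because at least $m$ points exceed the mean in any coordinate other than $j_0$. ∎

**Proof of Theorem 8.** Choose integers $R$ and $H$ with

$$R/n\to\infty,\qquad H/\sqrt n\to\infty,\qquad H\le n^{2/3},\qquad R(2H+1)\le d.$$

Index the coordinates by pairs $(r,h)$, with $r\in[R]$ and $h\in\{-H,\dots,H\}$.

With probability $n^{-3/4}$, a point is the all-ones vector, which we call an *anchor*. Otherwise it receives a uniform *label* $r_0\in[R]$ and an independent uniform *digit* $a\in\{-(M-1)/2,\dots,(M-1)/2\}$. Its entries are then

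$$x_{(r,h)}=\begin{cases}2+\epsilon(2ha-h^2)/n,&\text{if }r=r_0\text{ and }h\equiv a\pmod M,\\ 2\epsilon ha,&\text{otherwise.}\end{cases}$$

Here $\epsilon>0$ will be sufficiently small in terms of $n$.

With probability $1/M-o(1)$, the sample $S$ has all of the following properties:

- The number $K$ of anchors lies in $[1,2n^{1/4}]$.
- The sum of the digits is a multiple of $M$, and its absolute value is at most $H/4$.
- Each digit occurs at most $n/M+o(n)$ times.
- Only $o(n)$ points share their label with another point.

Fix such a sample. With probability $1-o(1)$, a test point $z$ is not an anchor and has a new label. Let $a_0$ be its digit, let $U=S+z$, and let $\xi$ be the sum of the digits in $U$. Then $\xi\equiv a_0\pmod M$.

Consider a non-anchor $x\in U$ with digit $a$ whose label $r_0$ is unique in $U$. We compute $\Phi_{U-x}(x)$. Only the coordinates $(r_0,h)$ with $h\equiv a\pmod M$ give positive standardized values.

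In such a coordinate, $U-x$ consists of $K$ ones and $n-K$ entries of size $O(\epsilon)$ with average $e=2\epsilon h(\xi-a)/(n-K)$. Writing $p=K/n$, its mean is $e+p(1-e)$ and its variance is $p(1-p)(1-e)^2+O(\epsilon^2)$. For fixed $n$, the standardized value of $x$ is therefore

$$\frac{2-p+\epsilon(2h\zeta_a-h^2)/n}{\sqrt{p(1-p)}}+O(\epsilon^2),\qquad\zeta_a=a+\frac{n(\xi-a)}{n-K}.$$

The maximum of $2h\zeta_a-h^2$ over the admissible $h$ equals

$$\zeta_a^2-\operatorname{dist}(\zeta_a,\,a+M\mathbb Z)^2.$$

Since $HK/n\to0$, we have $\zeta_a=\xi+o(1)$ and $\zeta_a^2=\zeta_{a_0}^2+o(1)$. The distance is $o(1)$ if $a=a_0$, and at least $1-o(1)$ otherwise. So, for large $n$ and small $\epsilon$,

$$0<\Phi_{U-x}(x)<\Phi_{U-z}(z)\qquad\text{whenever }a\ne a_0.$$

By (2), this implies $\Phi_U(x)<\Phi_U(z)$.

The only calibration points that can score as high as $z$ are therefore anchors, points with repeated labels, and points with digit $a_0$. There are at most $n/M+o(n)<m$ of these. Hence $z\notin\mathcal T_\alpha$. ∎
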